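# A Low-Rate Converse for the Gilbert-Varshamov Recursion in Joint Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random Gilbert-Varshamov (GV) construction for joint source-channel coding gives each source type its own minimum distance. A union bound ensures that each class of codewords leaves room for the others. We ask how large the distance of an arbitrarily chosen class can be if it must leave a fraction $e^{-o(n)}$ of a type class available. For the mutual-information distance, the GV value is optimal to first order as the class rate tends to zero. For every finite additive distance and a common composition, we find the exact first-order term, and it equals the GV term if and only if the distance is of negative type. We also obtain an explicit binary bound for relative distances above $1/4$, and a low-rate trade-off between two error exponents for channels with positive transition probabilities.

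## I. Introduction

We consider joint source-channel codes that map messages $\boldsymbol v\in\mathcal V^k$ to codewords $\boldsymbol x_{\boldsymbol v}\in\mathcal X^n$, where both alphabets are finite and $t=k/n$. The messages of the $i$-th source type $P_i$ form a class of rate $R_i=tH(P_i)$, whose codewords share a composition $Q_{\mu(i)}$.

Csiszár derived random-coding and expurgated exponents for this problem in [1], [2]. Moeini and Guillén i Fàbregas [3] attained both with one ensemble by adapting the random GV codes of Somekh-Baruch *et al.* [4]. Given a distance $d$ and thresholds $\Delta_i$, their recursion produces codes with
$$d(\boldsymbol x_{\boldsymbol v},\boldsymbol x_{\bar{\boldsymbol v}})>\max(\Delta_i,\Delta_j)\tag{1}$$
for distinct messages of types $P_i$ and $P_j$. Each codeword of class $i$ thus removes a ball of radius $\Delta_i$ from the choices of every class. The analysis in [3] needs most of each type class to survive. This is ensured by adding the volumes of the balls as if they never overlapped, which limits the thresholds to their GV values.

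We ask how much this count loses. Could a carefully chosen class, whose balls overlap heavily, have a larger threshold and still leave room for the others? The optimality results of [4] take the volume condition as given. To our knowledge, the only applicable converses are those for ordinary codes, and these leave an unbounded factor open. For binary codes of relative distance $(1-\epsilon)/2$, the GV rate is $\epsilon^2/2+O(\epsilon^4)$. The linear programming bound [5] and its recent improvements [6], [7] are of order $\epsilon^2\log(1/\epsilon)$.

For classes that leave a fraction $e^{-o(n)}$ of a type class available, we prove the following.

- For $d=-I$, the threshold $-R_i$ approached in [3] can be raised by at most $O(R_i^{3/2})$ (Theorem 1).
- For finite additive distances and a common composition, we determine the optimal threshold up to $o(\sqrt{R_i})$. It matches GV exactly when $d$ is of negative type. Otherwise a modified recursion attains it (Theorem 2).
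- For the binary Hamming distance and the uniform composition, the rate is at most $\epsilon^2/2+\epsilon^3/2+O(\epsilon^4)$. The second coefficient can be lowered if and only if ordinary binary codes have rate $O(\epsilon^2)$ (Theorem 3).

For channels with positive entries, the same method gives the square-root term of the best exponent for confusing a low-rate class with a capacity-achieving one (Theorem 4). We claim no new bound on ordinary codes or on the source-channel reliability function.

The converses show that a well-separated code must come close to a random sequence. This is a form of Sudakov minoration [8], a principle that Liu [9] applied to the relay channel. Bazzi [10] bounded the same covering quantity through the dual distance. For the Hamming distance, our leading term also follows from Gaussian comparison and a Lindeberg replacement. General distances and the second term need a finer argument. It uses a soft maximum, as in [11], and the cavity method [12]. It also uses a version of the generalized Plotkin bound of [13], which we prove with the conditioning technique of [14], [15].

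### A. Notation

Logarithms are natural. We write $\hat P_{\boldsymbol x\boldsymbol z}$ for a joint type, $\mathcal T^n(Q)$ for a type class, $I(P)$ for mutual information, and $f_n\doteq g_n$ when $\log(f_n/g_n)=o(n)$. Standard estimates on types are taken from [16, Ch. 2].

The distributions $Q$ and $\bar Q$ have full support on $\mathcal X$, and $|\mathcal X|\ge2$. A *distance* is a real-valued, continuous, symmetric function $d(\boldsymbol x,\boldsymbol z)=d(\hat P_{\boldsymbol x\boldsymbol z})$. It is *additive* if $d(P)=\mathbb E_P[d(X,X')]$.

A *class of rate $R$ and composition $Q$* is a sequence $\mathcal C_n\subseteq\mathcal T^n(Q_n)$ with $Q_n\to Q$ and $|\mathcal C_n|\doteq e^{nR}$. Our converses allow any infinite set of blocklengths. Limits in $R$ are taken after $n\to\infty$.

### B. Preliminaries

For a common composition $Q$, the volume condition of [3, Sec. II] asymptotically permits the thresholds below
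$$\Delta_{\rm gv}(R)\triangleq\min\{d(P):\ P_X=P_{X'}=Q,\ I(P)\le R\}.$$

Let $\mathrm{CP}(Q)$ be the set of finite mixtures $\sum_u\pi(u)\,p_u\times p_u$ whose marginals equal $Q$. It is compact and convex, and its elements are symmetric.

We use McDiarmid's inequality and two consequences of Bernstein's bound on the moment generating function [17, Chs. 2, 4, 6]. First, suppose that each of $S_1,\dots,S_N$ is a sum of independent centered terms bounded by $B$ in absolute value, with variance at most $\sigma^2$. Then
$$\mathbb E\max_jS_j\le\sqrt{2\sigma^2\log N}+\tfrac B3\log N.\tag{2}$$
Second, if $|a|\le A$ and $\mathbb E_{P'}[a]=0$, then
$$\mathbb E_P[a]\le\sqrt{2\,\mathbb E_{P'}[a^2]\,D(P\|P')}+\tfrac A3D(P\|P').\tag{3}$$

## II. Classes That Leave Room

Given a class and types $\bar Q_n\to\bar Q$, the sequences still available to other classes are
$$\mathcal F_n\triangleq\{\boldsymbol z\in\mathcal T^n(\bar Q_n):\ d(\boldsymbol x,\boldsymbol z)>\Delta\ \text{ for all }\boldsymbol x\in\mathcal C_n\}.$$
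We call $\Delta$ *feasible at rate $R$* if some class of rate $R$ and composition $Q$ has all pairwise distances above $\Delta$ and, for some $\bar Q_n\to\bar Q$, satisfies
$$|\mathcal F_n|\doteq|\mathcal T^n(\bar Q_n)|.\tag{4}$$
Let $\Delta^*(R)$ be the supremum of the feasible thresholds.

Condition (4) is weaker than the property used in [3], where the available fraction tends to one. It is also forced on any code obeying (1) that is one-to-one on a source type class with $R_j\to H(\bar Q)$ and composition tending to $\bar Q$. Indeed, the codewords of that type lie in $\mathcal F_n$ for every other class.

We study (4) through an expected maximum. Let $Z$ have a finite alphabet, and let $a(x,z)$ satisfy $|a|\le A$ and $\mathbb E[a(x,Z)]=0$ for every $x$. With $\boldsymbol Z$ i.i.d., define
$$M(\boldsymbol z)\triangleq\max_{\boldsymbol x\in\mathcal C_n}\sum_{i=1}^na(x_i,z_i),\qquad w\triangleq\liminf_{n\to\infty}\tfrac1n\mathbb E[M(\boldsymbol Z)].$$
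For $(X,X')\sim P$ independent of $Z$, let
$$\kappa(P)\triangleq\tfrac12\,\mathbb E\big[(a(X,Z)-a(X',Z))^2\big].\tag{5}$$
This is linear in $P$, and $\kappa(p\times p)=\mathbb E_Z[\operatorname{Var}_p a(\cdot,Z)]$.

**Lemma 1.** *Consider a class of rate $R>0$ and composition $Q$. Let $\mathcal K$ be a closed set that contains the joint type of every two distinct codewords for all large $n$. Then $\mathcal K$ meets $\mathrm{CP}(Q)$, and*
$$w\ge\sqrt{2VR}-24AR,\qquad V\triangleq\min_{P\in\mathcal K\cap\mathrm{CP}(Q)}\kappa(P).$$

The next lemma gives a matching construction. It runs the GV recursion inside a conditional type class, so that all codewords share a common component.

**Lemma 2.** *Let $P\in\mathrm{CP}(Q)$ have positive mass off the diagonal. For all small $R>0$, there is a class of rate $R$ and composition $Q$ such that $\|\hat P_{\boldsymbol x\boldsymbol x'}-P\|_1\le3\sqrt R$ for distinct codewords and*
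$$\limsup_{n\to\infty}\tfrac1n\mathbb E[M(\boldsymbol Z)]\le\sqrt{2\kappa(P)R}+AR.$$

All proofs are collected in Section IV.

## III. Optimal Distances and Exponents

### A. The Mutual-Information Distance

Both exponents in [3] are obtained with $d=-I$ and $\Delta_i=-(R_i+\delta)$, where $\delta>0$ is arbitrarily small. This choice is optimal to first order, even when the classes have different compositions.

**Theorem 1.** *Let $d=-I$ and fix $Q$ and $\bar Q$. As $R\to0$,*
$$-R\le\Delta^*(R)\le-R+O(R^{3/2}).$$

### B. General Distances

Let $\bar Q=Q$, let $d$ be differentiable at $Q\times Q$, and put $\Delta_0=d(Q\times Q)$. Centering the gradient in both arguments gives a symmetric matrix $a$ with $\sum_zQ(z)a(x,z)=0$ such that
$$d(P)=\Delta_0-\mathbb E_P[a]+o(\|P-Q\times Q\|_1)\tag{6}$$
whenever both marginals of $P$ are $Q$. Define $\kappa$ by (5) with $Z\sim Q$, and set
$$\begin{aligned}V_0&\triangleq\kappa(Q\times Q)=\mathbb E_{Q\times Q}[a^2],\\ V_-&\triangleq\min\{\kappa(P):\ P\in\mathrm{CP}(Q),\ d(P)\ge\Delta_0\},\\ V_+&\triangleq\inf\{\kappa(P):\ P\in\mathrm{CP}(Q),\ d(P)>\Delta_0\text{ or }P=Q\times Q\}.\end{aligned}$$
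Inequality (3) and the couplings $(1+sa)(Q\times Q)$, with $s$ small, show that
$$\Delta_{\rm gv}(R)=\Delta_0-\sqrt{2V_0R}+o(\sqrt R).\tag{7}$$
An additive distance is *of negative type* if $\sum_{x,x'}\xi(x)\xi(x')d(x,x')\le0$ whenever $\sum_x\xi(x)=0$.

**Theorem 2.** *Let $\bar Q=Q$ and let $d$ be differentiable at $Q\times Q$. As $R\to0$,*
$$\sqrt{2V_-R}-o(\sqrt R)\le\Delta_0-\Delta^*(R)\le\sqrt{2V_+R}+o(\sqrt R).$$
*If $d$ is additive, then $V_-=V_+$, and this value equals $V_0$ if and only if $d$ is of negative type.*

The Hamming and squared Euclidean distances are of negative type. For other distances the loss can be large. Let $Q$ be uniform on an even number $q\ge4$ of letters arranged in pairs, and let $d$ be $1$ between partners and $0$ otherwise. Then $\Delta_0=1/q$ and
$$\kappa(P)=P[X\ne X']/q\ge d(P)/q.$$
Equality holds for mixtures of point masses and uniform distributions on pairs. Hence $V_-=1/q^2$, while $V_0=(q-1)/q^2$. As the threshold approaches $\Delta_0$, the optimal rate is asymptotically $q-1$ times the GV rate.

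The classes constructed for Theorem 2 remove only an exponentially small fraction of the type class, so any finite number of them can be used together. Order them by decreasing threshold and permute the coordinates of each independently at random. Then delete from each class the words removed by an earlier one. A vanishing fraction is deleted on average, and the remaining code satisfies (1).

### C. The Binary Hamming Distance

Let $\mathcal X=\{\pm1\}$, let $Q=\bar Q$ be uniform, and let $d$ be the normalized Hamming distance. Write $R_{\rm f}(\epsilon)$ for the supremum of the rates at which $(1-\epsilon)/2$ is feasible. Write $R_{\rm c}(\epsilon)$ for the largest asymptotic rate of ordinary binary codes with that relative distance. With $h$ the binary entropy,
$$R_{\rm gv}(\epsilon)\triangleq\log2-h\big(\tfrac{1-\epsilon}2\big)\le R_{\rm f}(\epsilon)\le R_{\rm c}(\epsilon).$$

**Theorem 3.**

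*(a) For $0<\epsilon<1/2$,*
$$R_{\rm f}(\epsilon)\le\frac12\int_0^\epsilon\operatorname{artanh}\frac{2s}{1-\epsilon+2s^2}\,ds=\frac{\epsilon^2}2+\frac{\epsilon^3}2+O(\epsilon^4).$$

*(b) For $0<\epsilon<1$, we have $R_{\rm f}(\epsilon)=R_{\rm gv}(\epsilon)$ if and only if $R_{\rm c}(\epsilon)=R_{\rm gv}(\epsilon)$.*

*(c) We have $\limsup_{\epsilon\to0}\epsilon^{-3}\big(R_{\rm f}(\epsilon)-\epsilon^2/2\big)<1/2$ if and only if $R_{\rm c}(\epsilon)=O(\epsilon^2)$.*

By (b), exact optimality of GV at a positive rate is equivalent to its optimality for ordinary binary codes. By (c), even lowering the cubic coefficient in (a) would settle the order of $R_{\rm c}$. The table gives rates in bits.

| $\epsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| GV lower bound | 0.00723 | 0.0290 | 0.0659 | 0.119 |
| Theorem 3(a) | 0.00799 | 0.0357 | 0.0917 | 0.195 |
| Upper bound of [5] | 0.0253 | 0.0815 | 0.158 | 0.250 |

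Numerically, the bound of [6, Thm. 2] lowers the last row by less than one percent.

### D. A Cross-Class Error Exponent

The error bound in [3, Thm. 1] has one exponent for each ordered pair of classes. Our lemmas also determine a trade-off between exponents of this kind, because a capacity-achieving class needs room in the output space.

Let $W$ be a discrete memoryless channel with capacity $C>0$ and capacity-achieving output distribution $P^*$. Consider codes with two groups of messages. The first is encoded by a class of rate $R$ and composition $Q$. The second has $e^{nC+o(n)}$ messages, arbitrary codewords, and vanishing average error probability.

Let $F^*(R,E)$ be the supremum of those $F$ for which some such code and decoder give every message of the first group

- an error probability of at most $e^{-nE+o(n)}$, and
- a probability of at most $e^{-nF+o(n)}$ of being decoded into the second group.

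The exponent $E$ was studied in [18], and related random-coding exponents appear in [19]. Put $d_W(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')}$ and $D_Q=\sum_xQ(x)D(P^*\|W(\cdot|x))$. Define $\kappa$ by (5), with $Z\sim P^*$ and
$$a(x,y)=\log\frac{W(y|x)}{P^*(y)}+D(P^*\|W(\cdot|x)).$$

**Theorem 4.** *Let $W$ have positive entries, and let $0<E<\max_{P\in\mathrm{CP}(Q)}\mathbb E_P[d_W]$. As $R\to0$,*
$$F^*(R,E)=D_Q-\sqrt{2V(E)R}+o(\sqrt R),$$
*where $V(E)\triangleq\min\{\kappa(P):P\in\mathrm{CP}(Q),\ \mathbb E_P[d_W]\ge E\}$.*

For a binary symmetric channel with crossover probability $p<1/2$ and uniform $Q$, put $d_B=-\log\big(2\sqrt{p(1-p)}\big)$. For $0<E<d_B/2$ we obtain
$$F^*(R,E)=d_B-\sqrt{ER/d_B}\,\log\tfrac{1-p}p+o(\sqrt R).$$
As $E$ approaches the zero-rate expurgated exponent $d_B/2$, the coefficient of $\sqrt R$ tends to that of the sphere-packing exponent.

## IV. Proofs

*Proof of Lemma 1.*

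**Step 1: a Plotkin bound for distributions.** For a distribution $\nu$ on $\mathcal C_n$ with coordinate marginals $\nu^i$, put $P_\nu=\frac1n\sum_i\nu^i\times\nu^i$. We show that
$$\max_{\boldsymbol x}\nu_n(\boldsymbol x)\to0\quad\Longrightarrow\quad\liminf_n\kappa(P_{\nu_n})\ge V.\tag{8}$$

Let $\boldsymbol X\sim\nu_n$, let $J,J',J_1,J_2,\dots$ be independent uniform coordinates, and set $U_\ell=(J_s,X_{J_s})_{s\le\ell}$. The quantities
$$I(X_J;X_{J'}|J,J',U_\ell)=H(X_J|J,U_\ell)-H(X_J|J,U_{\ell+1})$$
telescope. Hence, for any integer $L\ge1$, one of those with $\ell<L$ is at most $L^{-1}\log|\mathcal X|$. Call the corresponding variable $U$. Let $\boldsymbol X'$ be a conditionally independent copy of $\boldsymbol X$ given $U$, and put $P_U=\mathbb E[\hat P_{\boldsymbol X\boldsymbol X'}|U]\in\mathrm{CP}(Q_n)$.

Let $p$ be the probability that $X_J=X_{J'}$ given $(J,J',U)$. Let $\tilde p$ be the same probability under the product of the two conditional marginals. Expanding the squares and using Pinsker's and Jensen's inequalities gives
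$$\mathbb E\|\hat P_{\boldsymbol X\boldsymbol X'}-P_U\|_2^2=\mathbb E[p^2-\tilde p^2]\le\sqrt{2L^{-1}\log|\mathcal X|}.$$
Given $J_1,\dots,J_\ell$, the variable $U$ takes at most $|\mathcal X|^L$ values. Hence $\mathbb P[\boldsymbol X=\boldsymbol X']\le|\mathcal X|^L\max\nu_n$.

Let $L\to\infty$ slowly enough that this bound vanishes. The distance from $P_U$ to $\mathcal K$ then tends to zero in probability. By compactness, $\mathcal K\cap\mathrm{CP}(Q)$ is nonempty (take $\nu_n$ uniform) and $\liminf\mathbb E[\kappa(P_U)]\ge V$. The law of total variance gives $\kappa(P_{\nu_n})\ge\mathbb E[\kappa(P_U)]$, which proves (8).

**Step 2: the soft maximum.** Write $S(\boldsymbol x,\boldsymbol z)=\sum_ia(x_i,z_i)$. For $\beta\ge0$, define
$$\Phi_n(\beta)=\frac1n\mathbb E\log\sum_{\boldsymbol x\in\mathcal C_n}e^{\beta S(\boldsymbol x,\boldsymbol Z)},\qquad\nu_{\beta,\boldsymbol z}(\boldsymbol x)\propto e^{\beta S(\boldsymbol x,\boldsymbol z)}\ \text{ on }\mathcal C_n.$$
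The function $\Phi_n$ is convex, with $\Phi_n'(0)=0$ and $\Phi_n'\le\frac1n\mathbb E[M]\le A$. Pass to a subsequence on which $\frac1n\mathbb E[M]\to w$ and $\Phi_n$ converges to some $\Phi$. By convexity, $\Phi_n'\to\Phi'\in[0,w]$ almost everywhere. Statements about $\Phi'$ below are meant almost everywhere.

The function $g(\beta)=\Phi(\beta)-\beta w$ is nonnegative and nonincreasing, and $g(0)=R$. Let $\beta_0\in(0,\infty]$ be its first zero. If $\beta_0$ is finite, then
$$R=\int_0^{\beta_0}\big(w-\Phi'(\beta)\big)\,d\beta.\tag{9}$$
Both $M(\boldsymbol Z)$ and the logarithm in $\Phi_n$ have bounded differences. Therefore
$$\tfrac1n\log\max_{\boldsymbol x}\nu_{\beta,\boldsymbol Z}(\boldsymbol x)\to-g(\beta)\quad\text{in probability}.\tag{10}$$
For $\beta<\beta_0$, apply (8) to the $\boldsymbol z$ that minimizes $\kappa(P_{\nu_{\beta,\boldsymbol z}})$ subject to $\max\nu_{\beta,\boldsymbol z}\le e^{-ng(\beta)/2}$. Since $\kappa\ge0$, this gives
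$$\liminf_n\mathbb E[\kappa(P_{\nu_{\beta,\boldsymbol Z}})]\ge V.\tag{11}$$

**Step 3: one coordinate.** Fix $i$ and all $Z_j$ with $j\ne i$. The $i$-th marginal of $\nu_{\beta,\boldsymbol Z}$ is $c_{\beta,Z_i}$, where $c_{s,z}(x)\propto c(x)e^{sa(x,z)}$ and the distribution $c$ does not depend on $Z_i$.

For $0\le s\le\beta$ and all $z,z'$, we have $c_{s,z}\ge e^{-4A\beta}c_{\beta,z'}$. Variances obey the same inequality, because $\operatorname{Var}_pf=\min_y\mathbb E_p[(f-y)^2]$. Since $\mathbb E[a(x,Z)]=0$, for every $z'$,
$$\mathbb E_Z\sum_xc_{\beta,Z}(x)a(x,Z)=\int_0^\beta\mathbb E_Z\big[\operatorname{Var}_{c_{s,Z}}a(\cdot,Z)\big]ds\ge\beta e^{-4A\beta}\kappa(c_{\beta,z'}\times c_{\beta,z'}).$$
Average over $z'$ with the law of $Z$, over the other $Z_j$, and over $i$. The left side becomes $\Phi_n'(\beta)$. By (11),
$$\Phi'(\beta)\ge V\beta e^{-4A\beta},\qquad\beta<\beta_0.\tag{12}$$

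**Step 4: integration.** As $w\ge0$, we may assume that $\sqrt{2VR}>24AR$ and $w<\sqrt{2VR}$. Put $b=\sqrt{2R/V}$, so that $Ab<1/12$. If $\beta_0>2b$, then (12) gives $w\ge2Vbe^{-2/3}>Vb=\sqrt{2VR}$, a contradiction. Thus $\beta_0\le2b$, and (9) gives
$$R\le\int_0^{\beta_0}\big(w-V\beta e^{-8Ab}\big)d\beta\le\frac{w^2e^{8Ab}}{2V}.$$
Hence $w\ge\sqrt{2VR}\,(1-4Ab)=\sqrt{2VR}-8AR$. ∎

*Proof of Lemma 2.* Write $P=\sum_u\pi(u)\,p_u\times p_u$. Under $\pi(u)p_u(x)$ we have $H(X|U)>0$, so we may take $2R<H(X|U)$. Fix a sequence $\boldsymbol u$ and a conditional type class whose joint type with $\boldsymbol u$ tends to $\pi(u)p_u(x)$.

Select codewords from this set one at a time, requiring every pair to have empirical conditional mutual information at most $2R$ given $\boldsymbol u$. Each codeword excludes itself and at most a fraction $e^{-2nR+o(n)}$ of the set. We can therefore select $\lceil e^{nR}\rceil$ distinct codewords. By Pinsker's inequality, their joint types are within $2\sqrt R+o(1)$ of $P$.

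Let $\bar a(u,z)=\sum_xp_u(x)a(x,z)$. The sum $\sum_i\bar a(u_i,Z_i)$ has mean zero and is the same for all codewords, so subtracting it leaves $\mathbb E[M]$ unchanged. For each codeword, what remains is a sum of independent centered terms bounded by $2A$, with variance $n\kappa(P)+o(n)$. Now apply (2). ∎

*Proof of Theorem 1.* We begin with an observation that holds for any $a$ and $d$, with $Z\sim\bar Q$. Given $\eta>0$, call $\boldsymbol z\in\mathcal T^n(\bar Q_n)$ *typical* if
$$|M(\boldsymbol z)-\mathbb E[M]|\le n\eta\quad\text{and}\quad I(\hat P_{\boldsymbol x\boldsymbol z})\le R+\eta\ \text{ for all }\boldsymbol x\in\mathcal C_n.$$
Under $\bar Q^n$, these conditions fail with exponentially small probability, by McDiarmid's inequality and the union bound. The type class has probability $e^{-o(n)}$. Thus all but an exponentially small fraction of it is typical.

If (4) holds, then $\mathcal F_n$ contains a typical $\boldsymbol z$ for large $n$. Take its joint type with a codeword attaining $M(\boldsymbol z)$, and let $n\to\infty$ and then $\eta\to0$ along subsequences. We obtain a coupling $P$ of $Q$ and $\bar Q$ with
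$$d(P)\ge\Delta,\qquad I(P)\le R,\qquad\mathbb E_P[a]\ge w.\tag{13}$$

Now let $d=-I$. Greedy selection gives a class of rate $R$ with pairwise mutual information at most $R+\eta$. Every typical $\boldsymbol z$ is then available at the threshold $-R-2\eta$. Hence $\Delta^*(R)\ge-R$, as in [3].

For the converse, let $-\theta$ be feasible, with $\theta\le R$. Take $a(x,z)=f(x)\bar f(z)$, where $f$ and $\bar f$ have mean zero and variance one under $Q$ and $\bar Q$, respectively. On $\mathrm{CP}(Q)$ we have $\kappa(P)=1-\mathbb E_P[f(X)f(X')]$. For $\mathcal K=\{I\le R\}$, Pinsker's inequality gives $V\ge1-O(\sqrt R)$. Lemma 1, (13) and (3) yield
$$\sqrt{2R}-O(R)\le w\le\sqrt{2\theta}+A\theta.$$
Therefore $\theta\ge R-O(R^{3/2})$. ∎

*Proof of Theorem 2.* Let $\Delta$ be feasible at rate $R$. Since $V_-\le V_0$, we may assume that $\Delta\ge\Delta_0-\sqrt{2V_0R}$. Apply Lemma 1 with $\mathcal K=\{d\ge\Delta_0-\sqrt{2V_0R}\}$. By compactness, the resulting $V$ tends to $V_-$ as $R\to0$. The coupling in (13) is within $\sqrt{2R}$ of $Q\times Q$, so (6) gives
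$$\Delta\le\Delta_0-w+o(\sqrt R)\le\Delta_0-\sqrt{2V_-R}+o(\sqrt R).$$

For achievability, the greedy class in the previous proof shows that $\Delta^*(R)\ge\Delta_{\rm gv}(R)$. By (7), this covers $P=Q\times Q$ in the definition of $V_+$.

Now let $P\in\mathrm{CP}(Q)$ satisfy $d(P)>\Delta_0$. After mixing in an arbitrarily small amount of $Q\times Q$, we may apply Lemma 2. For small $R$, the resulting class has all pairwise distances above $\Delta_0$. Take $\eta=R$. For every codeword and every typical $\boldsymbol z$, the joint type is within $O(\sqrt R)$ of $Q\times Q$, and the mean of $a$ under it is at most $\sqrt{2\kappa(P)R}+O(R)$. By (6) and continuity, all typical sequences are available at a threshold $\Delta_0-\sqrt{2\kappa(P)R}-o(\sqrt R)$ when $n$ is large. Taking the infimum over $P$ proves the bound with $V_+$.

Finally, let $d$ be additive. Then (6) has no remainder, and $d$ is of negative type exactly when the matrix $a$ is positive semidefinite. For $P=\sum_u\pi(u)\,p_u\times p_u\in\mathrm{CP}(Q)$,
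$$d(P)=\Delta_0-\sum_u\pi(u)\,p_u^{\mathsf T}ap_u,\qquad\kappa(P)=V_0-\sum_u\pi(u)\,\mathbb E\big[(ap_u)(Z)^2\big].$$
If $a$ is positive semidefinite, then $d(P)\ge\Delta_0$ forces $ap_u=0$ whenever $\pi(u)>0$. Hence $V_-=V_+=V_0$.

Otherwise, choose a small $\xi$ with $\sum_x\xi(x)=0$ and $\xi^{\mathsf T}a\xi<0$. The equal mixture $P'$ with components $Q\pm\xi$ has $d(P')>\Delta_0$ and $\kappa(P')<V_0$. Mixing a minimizer for $V_-$ with a vanishing amount of $P'$ shows that $V_+=V_-<V_0$. ∎

*Proof of Theorem 3.* Take $a(x,z)=xz$. Distance above $(1-\epsilon)/2$ means $\langle\boldsymbol x,\boldsymbol z\rangle<n\epsilon$. For a class that makes this threshold feasible, (13) gives $w\le\epsilon$. We use the objects from Step 2 of the proof of Lemma 1.

**(a)** Let $\boldsymbol m$ be the mean vector of $\nu=\nu_{\beta,\boldsymbol Z}$. Every codeword satisfies
$$\langle\boldsymbol x,\boldsymbol m\rangle\le n\epsilon+n\max\nu,\tag{14}$$
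and the $\nu$-average of the left side is $\|\boldsymbol m\|^2$. By (10), $r(\beta)\triangleq\limsup\frac1n\mathbb E\|\boldsymbol m\|^2\le\epsilon$ for $\beta<\beta_0$.

Given the other coordinates of $\boldsymbol Z$, the values of $m_i$ for $Z_i=\pm1$ are $m_\pm=\tanh(\gamma\pm\beta)$, for some $\gamma\in[-\infty,\infty]$. The conditional mean of $Z_im_i$ is $b_i=(m_+-m_-)/2$. The subtraction formula for $\tanh$ gives
$$2b_i=\tanh(2\beta)(1-m_+m_-)=\tanh(2\beta)\Big(1-\frac{m_+^2+m_-^2}2+2b_i^2\Big).$$
Average over $\boldsymbol Z$ and $i$, and apply Jensen's inequality to $b_i^2$. For $\beta<\beta_0$,
$$2\Phi'(\beta)\ge\tanh(2\beta)\big(1-r(\beta)+2\Phi'(\beta)^2\big).\tag{15}$$
Thus $\beta\le\phi(\Phi'(\beta))$, where $\phi(s)=\frac12\operatorname{artanh}\frac{2s}{1-\epsilon+2s^2}$. Since $\epsilon<1/2$, this function is finite and increasing on $[0,\epsilon]$. Hence $\beta_0\le\phi(\epsilon)$, and (9) gives
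$$R=\int_0^w\big|\{\beta\in[0,\beta_0):\Phi'(\beta)\le s\}\big|\,ds\le\int_0^\epsilon\phi(s)\,ds.$$
The expansion follows from $\phi(s)=s/(1-\epsilon)+O(s^3)$.

**(b)** We first show that, for $0<\alpha<\min(\epsilon,1-\epsilon)$,
$$R_{\rm f}(\epsilon)\ge(1-\alpha)\min\Big\{R_{\rm c}(\epsilon-\alpha),\ R_{\rm gv}\Big(\frac\epsilon{1-\alpha}\Big)\Big\}.\tag{16}$$
Let $R$ be below the right side. Take $\lceil e^{nR}\rceil$ words of length $(1-\alpha)n+O(1)$ with normalized inner products at most $\epsilon-\alpha$. Pad them to length $n$ with a common string. The normalized inner products are now below $\epsilon$.

With high probability, the padding contributes $o(n)$ to $\langle\boldsymbol x,\boldsymbol Z\rangle$. A union bound on the other coordinates then gives $\limsup\frac1n\mathbb E[M]<\epsilon$. Multiply all words coordinatewise by a suitable sign vector, and keep those of weight $\lfloor n/2\rfloor$. By averaging, this loses only a polynomial factor, and it does not increase $\mathbb E[M]$. For small $\eta$ every typical sequence is available, which proves (16).

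Suppose that $R_{\rm c}(\epsilon)>R_{\rm gv}(\epsilon)$. For small $\alpha$, both terms in (16), with the factor $1-\alpha$, exceed $R_{\rm gv}(\epsilon)$. For the first this follows from the continuity of $R_{\rm c}$ [20]. For the second it follows from the strict convexity of $R_{\rm gv}$ and $R_{\rm gv}(0)=0$. The reverse implication follows from $R_{\rm gv}\le R_{\rm f}\le R_{\rm c}$.

**(c)** Suppose that $R_{\rm c}(\epsilon_j)/\epsilon_j^2\to\infty$ along some $\epsilon_j\to0$. Fix $L>1$, and apply (16) with $\epsilon=L\epsilon_j$ and $\alpha=\epsilon-\epsilon_j$. Since $R_{\rm gv}(s)\ge s^2/2$, for large $j$ we get
$$R_{\rm f}(\epsilon)\ge\frac{\epsilon^2}{2(1-\alpha)}\ge\frac{\epsilon^2}2+\Big(1-\frac1L\Big)\frac{\epsilon^3}2.$$
As $L$ is arbitrary, the limit superior equals $1/2$.

Conversely, suppose that $R_{\rm c}(s)\le Ks^2$ for all $s$. Fix $c\in(0,1)$ with $588Kc^2<1$. Let $\epsilon$ be small, and consider a class of rate $R\ge\epsilon^2/2$ that makes $(1-\epsilon)/2$ feasible. We claim that, for large $n$, every distribution $\nu$ on it with mean vector $\boldsymbol m$ satisfies
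$$\max\nu\le e^{-n\epsilon^2/5}\quad\Longrightarrow\quad\|\boldsymbol m\|^2\le(1-c)n\epsilon.\tag{17}$$

Suppose that this fails for infinitely many $n$. By (14) and Markov's inequality, the words with $\langle\boldsymbol x,\boldsymbol m\rangle\ge(1-3c)n\epsilon$ have mass at least $1/2$. Keep $N=\lceil e^{n\epsilon^2/6}\rceil$ of them. Since $\|\boldsymbol m\|^2\le n\epsilon+o(1)$, any two satisfy
$$\langle\boldsymbol x-\boldsymbol m,\boldsymbol x'-\boldsymbol m\rangle\le6cn\epsilon+o(1).$$

Put $\tau=\epsilon^{1/3}$ and $\boldsymbol y=(\boldsymbol x-\boldsymbol m)/(1+\tau)$. At most $\tau n+o(1)$ coordinates have $|m_i|>\tau$. Replace each of them by four copies of $y_i/2$. This preserves inner products, puts all entries in $[-1,1]$, and gives a length between $n$ and $2n$.

Round every entry of every vector independently to $\pm1$, preserving its mean. Unsplit entries have modulus at least $1-2\tau$, so each pairwise inner product has variance $O(\tau n)$. By (2), some rounding increases all of them by at most $O(\epsilon^{7/6})n$. For small $\epsilon$ we obtain $N$ binary words with normalized inner products at most $7c\epsilon$. Hence $\epsilon^2/12\le K(7c\epsilon)^2$, contradicting the choice of $c$. This proves (17).

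For $\beta\le\epsilon/4$ we have $g(\beta)\ge R-\beta\epsilon\ge\epsilon^2/4$. Thus $\beta_0>\epsilon/4$, and (10) and (17) give $r(\beta)\le(1-c)\epsilon$ on this interval. Also $\beta_0\le\phi(\epsilon)=O(\epsilon)$, so (15) implies $\Phi'(\beta)\ge\beta(1-r(\beta))-O(\epsilon^3)$ for $\beta<\beta_0$. Substituting in (9),
$$R\le\frac{\epsilon^2}{2(1-\epsilon)}-\frac{c\,\epsilon^3}{32}+O(\epsilon^4).$$
The limit superior is therefore at most $1/2-c/32$. ∎

*Proof of Theorem 4.* By the choice of $a$,
$$\max_{\boldsymbol x\in\mathcal C_n}W^n(\boldsymbol y|\boldsymbol x)=P^{*n}(\boldsymbol y)\,e^{M(\boldsymbol y)-nD_{Q_n}}.\tag{18}$$

For the converse, let $\mathcal D$ be the set of outputs decoded into the second group. We have $D(W(\cdot|x)\|P^*)\le C$ for all $x$. By Chebyshev's inequality, the ratio $W^n/P^{*n}$ exceeds $e^{n(C+\eta)}$ with vanishing probability, uniformly over the input. Summing over the decoding regions of the second group gives $P^{*n}(\mathcal D)\ge e^{-n\eta-o(n)}$ for every $\eta>0$. Hence $P^{*n}(\mathcal D)\doteq1$.

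By McDiarmid's inequality, the same holds for the part of $\mathcal D$ on which $M\ge n(w-\eta)$. Summing (18) over that part shows that $\sum_{\boldsymbol x\in\mathcal C_n}W^n(\mathcal D|\boldsymbol x)\ge e^{n(w-\eta-D_Q)-o(n)}$. Therefore
$$F\le D_Q-w+R.\tag{19}$$

Next, take distinct codewords $\boldsymbol x,\boldsymbol x'\in\mathcal C_n$ with joint type $P$. Let $\boldsymbol Y$ have independent coordinates with laws proportional to $\sqrt{W(\cdot|x_i)W(\cdot|x_i')}$, and put $\Lambda=\log\frac{W^n(\boldsymbol Y|\boldsymbol x)}{W^n(\boldsymbol Y|\boldsymbol x')}$. Then $\Lambda$ has variance $O(n)$ and mean $n\mathbb E_P[\lambda]$, for a fixed antisymmetric function $\lambda$. By Jensen's inequality, the two error probabilities sum to at least
$$\sum_{\boldsymbol y}\min\{W^n(\boldsymbol y|\boldsymbol x),W^n(\boldsymbol y|\boldsymbol x')\}=e^{-n\mathbb E_P[d_W]}\,\mathbb E\big[e^{-|\Lambda|/2}\big]\ge e^{-n(\mathbb E_P[d_W]+|\mathbb E_P[\lambda]|/2)-O(\sqrt n)}.$$
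Lemma 1 therefore applies with $\mathcal K=\{P:\mathbb E_P[d_W]+|\mathbb E_P[\lambda]|/2\ge E-\eta\}$. Since $\mathbb E_P[\lambda]=0$ on $\mathrm{CP}(Q)$, it gives $w\ge\sqrt{2V(E-\eta)R}-24AR$. By compactness, $V(E-\eta)\to V(E)$ as $\eta\to0$. The converse now follows from (19).

For achievability, choose $P\in\mathrm{CP}(Q)$ with $\mathbb E_P[d_W]>E$ and $\kappa(P)$ arbitrarily close to $V(E)$. This is possible by convexity and the assumption on $E$. Encode the first group with the class of Lemma 2. Draw $\lfloor e^{nC-n^{2/3}}\rfloor$ codewords for the second group i.i.d. from a capacity-achieving input. The decoder selects the second group if $M(\boldsymbol y)\le\mathbb E[M]+n^{2/3}$, and the first otherwise. It then uses maximum likelihood within the selected group.

Averaged over the ensemble, the output of the second group has law $P^{*n}$. McDiarmid's inequality and the usual random-coding argument show that its error probability vanishes. Fix a codebook with this property.

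By (18) and Lemma 2, a message of the first group is decoded into the second with exponent at least
$$D_Q-\sqrt{2\kappa(P)R}-AR.$$
Jensen's inequality gives $2d_W(x,x')\le D(P^*\|W(\cdot|x))+D(P^*\|W(\cdot|x'))$. Hence $D_Q\ge\mathbb E_P[d_W]>E$, and the displayed exponent exceeds $E$ for small $R$. Within the first group, the Bhattacharyya union bound gives the exponent $\mathbb E_P[d_W]-O(\sqrt R)$, which also exceeds $E$ for small $R$. Letting $R\to0$ and then $\kappa(P)\to V(E)$ completes the proof. ∎
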